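\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{On EFX Allocations with Tri-Valued Utilities:\\ Zero and Two Positive Values within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study allocations of indivisible goods that are envy-free up to any good (EFX) when each agent uses three values. EFX allocations are known to exist when each agent uses two values. With three values, existence has been open even for $\{0,1,2\}$.

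We prove that a complete EFX allocation exists, and can be computed in polynomial time, whenever each agent $i$ has an additive utility with values in $\{0,b_i,a_i\}$, where $0<b_i<a_i\le 2b_i$. The numbers of agents and goods are arbitrary, and the agents may disagree on which goods receive which value. The result holds for the strong form of EFX, in which the removed good may be worthless to the envious agent. In particular, it settles the case $\{0,1,2\}$.

For values $\{0,b_i,a_i\}$ with arbitrary ratios $a_i/b_i$, we obtain the weaker form of EFX in which only positively valued goods are removed. The strong form for ratios above two, and tri-valued utilities with a positive lowest value, are not settled here.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A basic question in fair division is how close to envy-freeness one can come when goods cannot be split. This paper considers $m$ indivisible goods and $n$ agents with additive utilities, where each agent rates the goods on a scale with three levels.

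\paragraph{Envy-freeness up to any good.}
An allocation is EFX~\cite{CKMPSW19,PR20} if any envy toward a bundle disappears when an arbitrary single good is taken out of it. Whether EFX allocations exist for all additive utilities is a central open problem. They can fail to exist for submodular utilities~\cite{AMM26}.

\paragraph{Two values and three values.}
One line of attack restricts the number of distinct values and leaves the numbers of agents and goods free. Amanatidis et al.~\cite{ABFHV21} proved existence for two common values. Jin and Tao~\cite{JT25} and Byrka, Malinka and Ponitka~\cite{BMP25} allowed each agent her own pair of values. Jin and Tao point to tri-valued utilities as the place where existence remains open. To our knowledge, the best guarantee there has been the $2/3$-approximation of Amanatidis, Filos-Ratsikas and Sgouritsa~\cite{AFS24}, and exact existence was not known even for the values $\{0,1,2\}$. For chores, three values already rule out EFX~\cite{HT26}.

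\paragraph{Personalized tri-valued utilities with a zero.}
We add the value zero to the model of Jin and Tao. Each agent $i$ regards a good as large (value $a_i$), small (value $b_i$), or worthless. The third level changes the problem, as the following example of Plaut and Roughgarden~\cite{PR20} shows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
good & 1 & 2 & 3\\ \hline
agent 1 & 2 & 1 & 0\\ \hline
agent 2 & 2 & 0 & 1\\ \hline
\end{tabular}
\end{center}
Whoever receives good 1 is envied and can receive nothing else. Her small good must go to an agent who does not want it. With two values, the winner of a contested good is frozen for a few rounds while the loser catches up. With a zero, the loser may never catch up. The goods that the winner still wants must then be placed elsewhere, without making her or anyone else envious.

\subsection{Our Results}
Our main result (Theorem~\ref{thm:main}) is that a complete EFX allocation exists and can be computed in polynomial time if every agent $i$ has values in $\{0,b_i,a_i\}$ with $a_i\le 2b_i$. Nothing is assumed about which agents want which goods.

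The proof chooses the losers of contested goods so that as few as possible are left behind. This choice has two consequences. Each agent wants at most one of the leftover goods. Also, each wanted leftover good can be handed to a loser whom nobody envies, even after she receives it.

Our second result (Theorem~\ref{thm:weak}) concerns arbitrary ratios $a_i/b_i$. Here we obtain EFX in the original, weaker sense of Caragiannis et al.~\cite{CKMPSW19}, where the removed good must have positive value for the envious agent. This is a short adaptation of the algorithm of Jin and Tao, and it contains their EFX theorem as the case without zeros.

\subsection{Related Work}
\paragraph{Existential results.}
For additive goods, EFX allocations exist for three agents~\cite{CGM20}. Recent preprints establish existence for four agents~\cite{Four} and for three types of goods~\cite{ThreeA,ThreeB}. Three types of goods means three distinct columns in the valuation matrix, whereas our instances may have up to $3^n$ distinct columns. On graphs, where each good is wanted by only two agents, Christodoulou et al.~\cite{CFKS23} obtain EFX by giving some goods to agents who do not want them. We use the same device.

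\paragraph{Computational results.}
For personalized bi-valued goods with positive values, Davidiuk and Ignatiev~\cite{DI27} compute an allocation that is both EFX and Pareto-optimal in polynomial time, answering a question of Jin and Tao. The example above shows that Pareto-optimality cannot be added to Theorem~\ref{thm:main}; see also~\cite{GM23}.

\paragraph{Other related work.}
Maximin share allocations exist for the values $\{0,1,2\}$~\cite{AMNS17} and for personalized bi-valued utilities~\cite{Zhang26}. Our last step is the envy-cycle elimination of Lipton et al.~\cite{LMMS04}. The cyclic exchange in Lemma~\ref{lem:improve} is in the spirit of the champion cycles of Chaudhury, Garg and Mehlhorn~\cite{CGM20}. Proposition~\ref{prop:variation} is a version of a standard fact about decreasingly minimal integer vectors~\cite{FM22}, and we include a direct proof.

\section{Preliminaries}
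\label{sec:prelim}
Let $N$ be a set of $n$ agents and $M$ a set of $m$ goods. Each agent $i$ has an additive utility $u_i$ with $u_i(g)\in\{0,b_i,a_i\}$ for every good $g$, where $0<b_i<a_i$. Not all three values need occur. Scaling $u_i$ does not affect envy, so we take the values to be $\{0,1,r_i\}$ with $r_i=a_i/b_i$.

A good is \emph{large} for $i$ if it is worth $r_i$ to her, and \emph{small} if it is worth $1$. She \emph{likes} it in either case. Let $\nu_i(S)$ be the number of goods in $S$ that $i$ likes, and let $\ell_i(S)$ be the number that are large for her. Then
\begin{equation}
\label{eq:utility}
u_i(S)=\nu_i(S)+(r_i-1)\,\ell_i(S).
\end{equation}

A \emph{partial allocation} $\X=(X_i)_{i\in N}$ consists of disjoint bundles, and its \emph{pool} is the set of unallocated goods. It is \emph{complete} if the pool is empty. It is \emph{clean} if every agent likes every good in her own bundle. A partial allocation is
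\begin{itemize}
\item \emph{EFX} if $u_i(X_i)\ge u_i(X_j\setminus\{g\})$ for all $i,j\in N$ and all $g\in X_j$;
\item \emph{weakly EFX} if this inequality holds whenever $u_i(g)>0$.
\end{itemize}

For a clean $\X$ and an integer $t\ge0$, put
\[
\Phi_t(\X)=\sum_{i\in N}\min\{\ell_i(X_i),t\}.
\]
We need two notions that describe how transfers affect these sums.

\begin{definition}[Spare Sets and Upgrades]
Let $\X$ be clean. A set $W\subseteq X_j$ is \emph{$t$-spare} if
$\min\{\ell_j(X_j\setminus W),t\}=\min\{\ell_j(X_j),t\}$.
A good $y\in X_j$ is an \emph{upgrade} for an agent $i\ne j$ if $y$ is large for $i$, and either $y$ is small for $j$ or $\ell_j(X_j)>\ell_i(X_i)$.
\end{definition}

Removing a $t$-spare set lowers none of $\Phi_1,\dots,\Phi_t$.

\begin{lemma}
\label{lem:basic}
Let $\X$ be clean and let $i\ne j$.
\begin{enumerate}
\item[(a)] Among any $t+q$ goods of $X_j$, some $q$ form a $t$-spare set.
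\item[(b)] Moving an upgrade $y$ from $j$ to $i$ lowers no $\Phi_t$. It raises $\Phi_{\ell_i(X_i)+1}$, unless $y$ is large for $j$ and $\ell_j(X_j)=\ell_i(X_i)+1$.
\item[(c)] If $\ell_i(X_j)\ge\ell_i(X_i)+1$, then $X_j$ contains an upgrade for $i$. If $\ell_i(X_j)\ge\ell_i(X_i)+2$, then it contains an upgrade whose transfer raises $\Phi_{\ell_i(X_i)+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Set aside $t$ of the goods, preferring those large for $j$. Either the other $q$ are all small for $j$, or the $t$ set aside are all large for her.

(b) The term of $i$ in $\Phi_t$ rises by one for every $t>\ell_i(X_i)$. The term of $j$ falls by one only if $y$ is large for her and $t\ge\ell_j(X_j)$.

(c) If some good of $X_j$ is large for $i$ and small for $j$, take that good. Otherwise $\ell_j(X_j)\ge\ell_i(X_j)$, and any good of $X_j$ that is large for $i$ will do.
\end{proof}

\section{On EFX Allocations with Ratios at Most Two}
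\label{sec:main}

\begin{theorem}
\label{thm:main}
Suppose that each agent $i$ has an additive utility with values in $\{0,b_i,a_i\}$, where $0<b_i<a_i\le2b_i$. Then a complete EFX allocation exists and can be computed in polynomial time.
\end{theorem}

\subsection{Technical Overview}
The algorithm runs in rounds $k=0,1,2,\dots$. In round $k$, every active agent holds at least $k$ goods that she likes, and large goods are spread as evenly as this permits. Some agents then retire with their bundles. All other goods may be rearranged in later rounds.
\begin{enumerate}
\item \textbf{Few losers.} An agent is \emph{poor} if she stops at $k$ goods and is also at the low end in large goods. The first aim of a round is to reduce the number of poor agents.
\item \textbf{Early retirement.} An agent who beat a poor agent to a large good is \emph{blocked} and stops at $k$ goods. An agent whom a blocked agent might come to envy is \emph{capped} and stops at $k+1$ goods. This chain goes no further. If a blocked or capped agent could obtain two more goods, she could pass goods down the chain, and one fewer agent would be poor.
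\item \textbf{Leftover goods.} For the same reason, each agent likes at most one good of the final pool. We give each liked pool good to a suitable poor agent at the bottom of a chain.
\end{enumerate}
We also try to make \emph{many} agents blocked and capped. This prevents later rearrangements from creating a new agent who should have been stopped.

\subsection{Improve\&Retire Method}
At the start of round $k$, each retired agent has a fixed bundle of at most $k$ goods, and the other agents are \emph{active}. In round $0$, everyone is active.

Let $\G_k$ be the set of clean partial allocations in which each retired agent has her fixed bundle and each active agent has at least $k$ goods. Let $\F_k$ be the set of members of $\G_k$ that maximize $(\Phi_1,\dots,\Phi_{k-1})$ lexicographically. For $k\le1$, this means $\F_k=\G_k$. We will repeatedly use the following consequence of the definition.
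\begin{quote}
$(*)$\quad If $\Y\in\F_k$, $\Z\in\G_k$, and $\Phi_t(\Z)\ge\Phi_t(\Y)$ for all $t\le k-1$, then all these inequalities are equalities and $\Z\in\F_k$.
\end{quote}
For an active agent $i$, define
\[
\lambda_i=\min\Big\{k-1,\ \min_{\Y\in\F_k}\ell_i(Y_i)\Big\}.
\]
This number depends on the round but not on a particular allocation.

\begin{definition}[Types of Agents]
Let $\X\in\F_k$. The following terms apply to active agents.
\begin{itemize}
\item Agent $p$ is \emph{poor} if $|X_p|=k$ and $\ell_p(X_p)=\lambda_p$.
\item Agent $f$ is \emph{blocked} by a poor agent $p$ if $|X_f|=k$, $\ell_f(X_f)=\ell_p(X_p)+1>\lambda_f$, and $X_f$ contains a good that is large for both $f$ and $p$.
\item An agent with exactly $k$ goods who is neither poor nor blocked is \emph{free}.
\item An agent with more than $k$ goods is \emph{long}.
\item Agent $h$ is \emph{capped} by a blocked agent $f$ if $|X_h|=k+1$ and $X_h$ contains a $(k-1)$-spare pair of goods, both liked by $f$.
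\end{itemize}
A poor agent $p$ \emph{sponsors} a good $g$ if she blocks an agent who likes $g$, or if she blocks an agent who caps an agent who likes $g$. The \emph{score} of $\X$ is the lexicographically ordered vector
\[
\big(-\#\text{poor},\ \ \Phi_k(\X),\ \ \#\text{blocked},\ \ \#\text{long},\ \ \#\text{capped}\big).
\]
\end{definition}

Since $\lambda_p\le k-1$, every poor agent holds a good that is small for her. In round $0$, nobody is poor, blocked or capped.

If round $k$ ends with $\X$, then the poor, blocked, free and capped agents of $\X$ \emph{retire} with their bundles. Thus $\X$ determines $\G_{k+1}$ and $\F_{k+1}$, and $\X\in\G_{k+1}$. We end the round only at an allocation of the following kind.

\begin{definition}[Stability]
\label{def:stable}
An allocation $\X\in\F_k$ is \emph{stable} if every $\Y$ in the family $\F_{k+1}$ determined by $\X$ satisfies the conditions below. Types and sponsors refer to $\X$. Agent $i$ ranges over the agents retiring in round $k$, and $j$ ranges over the agents active in round $k$.
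\begin{enumerate}
\item[(S1)] If $Y_i$ contains a good that is small for $i$, and $|Y_j|>|Y_i|$, then $Y_j$ contains no upgrade for $i$.
\item[(S2)] If $i$ is poor or free, then she likes no pool good. She also likes no $k$-spare good in a bundle of at least $k+2$ goods.
\item[(S3)] If $i$ is blocked or capped, then she likes at most one pool good, and no pool good is large for her. Also, no bundle of at least $|Y_i|+2$ goods contains a $(k-1)$-spare pair of goods that she likes.
\item[(S4)] If $p$ sponsors a pool good, then $\ell_j(Y_p)\le\ell_j(Y_j)$.
\item[(S5)] If a blocked agent likes a pool good $g$, then $g$ has a sponsor $p$ such that no blocked agent who likes $g$ likes a good of $Y_p$ that is small for $p$.
\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{Improve\&Retire}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Make all agents active and set $k\leftarrow0$
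\WHILE{some agent is active}
\STATE Compute the numbers $\lambda_i$ and some $\X\in\F_k$
\WHILE{$\X$ is not stable}
\STATE Replace $\X$ by a member of $\F_k$ of higher score (Lemma~\ref{lem:improve})
\ENDWHILE
\STATE Retire the poor, blocked, free and capped agents of $\X$, and set $k\leftarrow k+1$
\ENDWHILE
\STATE Give each pool good that somebody likes to a sponsor, chosen as in Sect.~\ref{sec:pool}
\STATE Eliminate envy cycles, and give the remaining goods to an unenvied agent
\end{algorithmic}
\end{algorithm}

\subsection{Properties of a Single Round}
Throughout this subsection, we fix a round $k$, an allocation $\X\in\F_k$, and the family $\F_{k+1}$ that $\X$ determines.

\begin{proposition}
\label{prop:nested}
Every $\Y\in\F_{k+1}$ belongs to $\F_k$ and satisfies $\Phi_k(\Y)\ge\Phi_k(\X)$. It has the same poor, blocked and long agents as $\X$, and every agent capped in $\X$ is capped in $\Y$.
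\end{proposition}
\begin{proof}
Since $\X\in\G_{k+1}$, the vector $(\Phi_1,\dots,\Phi_k)$ of $\Y$ is lexicographically at least that of $\X$. Since $\Y\in\G_k$ and $\X\in\F_k$, the two vectors agree in their first $k-1$ coordinates. This proves the first sentence. The second holds because retiring agents keep their bundles, and the other active agents have more than $k$ goods.
\end{proof}

\begin{proposition}
\label{prop:variation}
If $i$ is active and $\lambda_i\le k-2$, then $\ell_i(Y_i)\le\lambda_i+1$ for every $\Y\in\F_k$.
\end{proposition}
\begin{proof}
Suppose that $\Y,\Y'\in\F_k$ satisfy $\ell_i(Y'_i)=\lambda_i$ and $\ell_i(Y_i)\ge\lambda_i+2$. Consider the multiset of all assignments of a good to an active agent made in $\Y$ or in $\Y'$. We define two matchings on this multiset.

The first matching pairs the two assignments of each good that is assigned twice. The second is built separately for each agent. It pairs her assignments of large goods with one another, leaving at most one unpaired. It then pairs her remaining assignments, again leaving at most one unpaired.

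A union of two matchings is bipartite. The two color classes, together with the bundles of the retired agents, form clean partial allocations $\Z$ and $\Z'$. For each active agent, both her assignments and her assignments of large goods are divided between $\Z$ and $\Z'$ as evenly as possible. She has at least $2k$ assignments, so $\Z,\Z'\in\G_k$. By concavity,
\[
\Phi_t(\Z)+\Phi_t(\Z')\ge\Phi_t(\Y)+\Phi_t(\Y')\qquad\text{for all }t.
\]
Agent $i$ makes this inequality strict for $t=\lambda_i+1\le k-1$. Hence one of $\Z,\Z'$ has a lexicographically larger vector $(\Phi_1,\dots,\Phi_{k-1})$ than $\Y$, a contradiction.
\end{proof}

We next describe two operations on an allocation $\Y\in\F_{k+1}$. Both use the same exchange. If $f$ is blocked by $p$, then $f$ \emph{promotes} $p$ by giving her a good that is large for both. This interchanges their numbers of large goods, so it changes no $\Phi_t$.

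\paragraph{Surrender.}
A blocked agent $i$ \emph{surrenders} by promoting a poor agent $p$ who blocks her. Now let $i$ be capped by $f$, and let $f$ be blocked by $p$. Then $i$ surrenders by giving her $(k-1)$-spare pair to $f$, who promotes $p$. In both cases:
\begin{itemize}
\item no $\Phi_t$ with $t\le k-1$ decreases;
\item the agents involved other than $i$, including $p$, now have $k+1$ goods;
\item $i$ has $k-1$ goods, at least $\lambda_i$ of them large, and no more large goods than before.
\end{itemize}
If $i$ subsequently receives one large good, or two goods that she likes, then she has at least $k$ goods and is not poor.

\paragraph{Shift.}
Let $p$ sponsor a pool good $g$. If $p$ blocks an agent $f$ who likes $g$, let $f$ promote $p$ and take $g$. Otherwise $p$ blocks an agent $f$ who caps an agent $h$ who likes $g$. In that case, $f$ promotes $p$ and takes a $k$-spare member of the pair in $Y_h$, and $h$ takes $g$. Such a member exists: either one good of the pair is small for $h$, or both are large and $\ell_h(Y_h)\ge k+1$.

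Call the resulting allocation $\Y'$ the \emph{shift} of $\Y$ to $p$.

\begin{proposition}
\label{prop:shift}
The shift $\Y'$ belongs to $\F_k$. The bundle $Y'_p$ consists of $Y_p$ and one more good that is large for $p$. Moreover, $\Phi_k(\Y')\ge\Phi_k(\Y)$, and $\Y'$ has no more poor agents than $\Y$. If $\Y$ satisfies (S3), then no agent other than $p$ has more large goods in $\Y'$ than in $\Y$.
\end{proposition}
\begin{proof}
Only the bundle of $p$ changes size, and no $\Phi_t$ with $t\le k$ decreases. Thus $\Y'\in\F_k$ by $(*)$. Agent $p$ ceases to be poor, and only $f$ can become poor. Finally, $f$ gives up a large good and receives one good, while under (S3) the good $g$ is small for $h$.
\end{proof}

\begin{lemma}
\label{lem:improve}
Given $\Y\in\F_{k+1}$ that violates one of (S1)--(S5), one can compute in polynomial time a member of $\F_k$ whose score is higher than that of $\X$.
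\end{lemma}
\begin{proof}
Each modification of $\Y$ below stays in $\G_k$ and lowers no $\Phi_t$ with $t\le k-1$. By $(*)$, it stays in $\F_k$. We use Proposition~\ref{prop:nested} throughout to compare its score with that of $\X$.

\medskip\noindent\emph{Violation of (S1).}
Let $y\in Y_j$ be an upgrade for $i$. If $i$ is capped, then $|Y_j|\ge k+2$. Let $i$ surrender and then take $y$, which is still an upgrade for her. The number of poor agents decreases.

Otherwise $|Y_i|=k$ and $\ell_i(Y_i)\le k-1$. Let $\Z$ be obtained by moving $y$ to $i$. If $i$ were not poor, we would have $\lambda_i\le k-2$ and $\ell_i(Z_i)\ge\lambda_i+2$, contrary to Proposition~\ref{prop:variation}. So $i$ is poor in $\Y$, and she is not poor in $\Z$. We are done unless $j$ is poor in $\Z$. Assume that she is, so that $|Y_j|=k+1$ and the number of poor agents is unchanged.

If the move raises $\Phi_{\ell_i(Y_i)+1}$, then by $(*)$ this sum is $\Phi_k$, and $\Z$ has a higher score. Otherwise, by Lemma~\ref{lem:basic}(b), $y$ is large for $j$ and
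\[
\ell_j(Y_j)=\ell_i(Y_i)+1=\lambda_j+1\le k.
\]
Hence $Y_j$ contains a good that is small for $j$. Return to $\Y$ and put this good in the pool. The poor agents and $\Phi_k$ are unchanged. All blocked agents remain blocked, and $j$ is now blocked by $i$. So the score is higher.

\medskip\noindent\emph{Violation of (S2).}
Give the good to $i$. This does not lower $\Phi_k$, and the donor, if there is one, remains long. If $i$ was poor, there are now fewer poor agents. If $i$ was free, the poor and blocked agents are unchanged, and there is one more long agent.

\medskip\noindent\emph{Violation of (S3).}
Let $i$ surrender. Then give her the two pool goods, the large pool good, or the spare pair $W\subseteq Y_j$, as the case may be. The number of poor agents decreases unless the donor $j$ becomes poor.

That can happen only if $|Y_j|=k+2$, and hence only if $i$ is blocked. In this case, $Y_j\setminus W$ contains a good that is small for $j$. Return to $\Y$ and put this good in the pool. The first four coordinates of the score of $\Y$ are unchanged. Every agent capped in $\X$ remains capped, and $j$ is now capped by $i$ through the pair $W$. So the score is higher than that of $\X$.

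\medskip\noindent\emph{Violation of (S4).}
We may assume that $\Y$ satisfies (S3). Suppose that $\ell_j(Y_p)>\ell_j(Y_j)$, and let $\Y'$ be the shift of $\Y$ to $p$. Put $t=\ell_j(Y'_j)+1$. By Proposition~\ref{prop:shift}, $t\le\ell_j(Y_p)\le k$.

Suppose first that all goods of $Y_p$ that are large for $j$ are also large for $p$. Then $t\le\ell_p(Y_p)\le k-1$ and $\ell_p(Y'_p)\ge t+1$. Moving one of these goods to $j$ in $\Y'$ raises $\Phi_t$ and lowers no other sum, which contradicts $(*)$.

So some $z\in Y_p$ is large for $j$ and small for $p$. Move $z$ to $j$ in $\Y'$. This raises $\Phi_t$ and lowers no other sum, so $t=k$ by $(*)$. Agent $p$ is left with $k$ goods, of which $\lambda_p+1$ are large, and $j$ is long. Neither is poor. Thus $\Phi_k$ has increased, and the number of poor agents has not.

\medskip\noindent\emph{Violation of (S5).}
Let $B\ne\emptyset$ be the set of blocked agents who like $g$. For each $f\in B$, fix a poor agent $p(f)$ who blocks her. Each $p(f)$ sponsors $g$. Since (S5) fails, each of these sponsors holds a good that is small for her and is liked by some member of $B$.

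Following these two relations alternately, we find distinct sponsors $p_1,\dots,p_s$, distinct agents $f_1,\dots,f_s\in B$, and goods $x_1,\dots,x_s$. Here $x_q\in Y_{p_q}$ is small for $p_q$ and liked by $f_q$, and $p(f_q)=p_{q+1}$, with indices modulo $s$.

For every $q$, let $f_q$ promote $p_{q+1}$ and take $x_q$. In addition, give $g$ to $f_1$. Each $p_q$ now has $k$ goods, with one more large good than before, so she is not poor. Each $f_q$ has at least $k$ goods, and $f_1$ is long. Thus $s$ agents cease to be poor, and at most $s-1$ become poor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:improve}, every round ends with a stable allocation. An agent active in round $k$ holds at least $k$ goods, so there are at most $m+1$ rounds. From now on, $\X$ denotes the partial allocation in which every agent holds the bundle with which she retired.

By Proposition~\ref{prop:nested}, $\F_0\supseteq\F_1\supseteq\cdots$. The last of these families, determined by the last round, consists of $\X$ alone. Hence $\X$ belongs to all of them, and it satisfies (S1)--(S5) for every round.

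\subsubsection{The Partial Allocation Is EFX}
We first compare an agent's bundle with a bundle that has more goods. We state this for all members of $\F_{k+1}$, since we will also apply it to a shift.

\begin{lemma}
\label{lem:larger}
Let $i$ retire in round $k$, let $\Y\in\F_{k+1}$, and suppose that $|Y_j|>|Y_i|$. Every proper subset $S$ of $Y_j$ satisfies
\[
\nu_i(S)\le|Y_i|\qquad\text{and}\qquad\ell_i(S)\le\ell_i(Y_i).
\]
\end{lemma}
\begin{proof}
Agent $j$ has more than $k$ goods, so she is active in round $k$.

The first inequality is immediate if $|Y_j|=|Y_i|+1$. Suppose that $|Y_j|\ge|Y_i|+2$ and $\nu_i(Y_j)>|Y_i|$. Then $i$ likes at least $k+1$ goods of $Y_j$. By Lemma~\ref{lem:basic}(a), these include both a $k$-spare good and, if $k\ge1$, a $(k-1)$-spare pair. This contradicts (S2) if $i$ is poor or free, and (S3) if she is blocked or capped.

If all goods of $Y_i$ are large for $i$, the second inequality follows from the first. Otherwise (S1) and Lemma~\ref{lem:basic}(c) give $\ell_i(Y_j)\le\ell_i(Y_i)$.
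\end{proof}

\begin{lemma}
\label{lem:partial}
The partial allocation $\X$ is EFX.
\end{lemma}
\begin{proof}
Fix $i\ne j$ and $g\in X_j$. If $|X_j|>|X_i|$, the claim follows from Lemma~\ref{lem:larger} and~\eqref{eq:utility}. So assume that $|X_j|\le|X_i|$. We show that
\begin{equation}
\label{eq:oneextra}
\ell_i(X_j\setminus\{g\})\le\ell_i(X_i)+1.
\end{equation}
If this fails, then $\ell_i(X_j)\ge\ell_i(X_i)+2$, and $k:=|X_j|-1$ is at least $\ell_i(X_i)+2$. Both agents have more than $k$ goods, so both are active in round $k$. By Lemma~\ref{lem:basic}, moving a suitable good from $j$ to $i$ lowers no $\Phi_t$ and raises $\Phi_{\ell_i(X_i)+1}$. The result lies in $\G_k$, and $\ell_i(X_i)+1\le k-1$. This contradicts $(*)$.

By~\eqref{eq:utility}, \eqref{eq:oneextra} and $r_i\le2$,
\[
u_i(X_j\setminus\{g\})\le|X_i|-1+(r_i-1)\big(\ell_i(X_i)+1\big)=u_i(X_i)+r_i-2\le u_i(X_i).\qedhere
\]
\end{proof}

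\subsubsection{Allocating the Pool}
\label{sec:pool}
Applying (S2) and (S3) in the round in which each agent retires gives the following.
\begin{quote}
$(\dagger)$\quad Every agent likes at most one pool good of $\X$. If she likes one, then it is small for her, and she retired as a blocked or capped agent.
\end{quote}

Let $g$ be a pool good that somebody likes. Let $k$ be the earliest round in which an agent who likes $g$ retires. By $(\dagger)$, $g$ has a sponsor in round $k$. If an agent blocked in round $k$ likes $g$, choose a sponsor as in (S5). Otherwise, choose any sponsor of round $k$. Denote the chosen sponsor by $p_g$.

\begin{lemma}
\label{lem:sponsor}
Let $p=p_g$. Every agent $q\ne p$ satisfies
\[
\nu_q(X_p\cup\{g\})\le|X_q|\qquad\text{and}\qquad\ell_q(X_p)\le\ell_q(X_q).
\]
\end{lemma}
\begin{proof}
Suppose first that $q$ is active in round $k$. The second inequality is (S4). Since $|X_p|=k\le|X_q|$, the first can fail only if $|X_q|=k$ and $q$ likes $g$. In that case, $q$ retires in round $k$ and is blocked, by $(\dagger)$. The poor agent $p$ holds a good that is small for her, and by (S5), $q$ does not like this good. Hence $\nu_q(X_p\cup\{g\})\le k$.

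Now suppose that $q$ retired in a round $k'<k$. Then $|X_q|\le k$, and $q$ does not like $g$, by the choice of $k$. Let $\Y$ be the shift of $\X$ to $p$. By Proposition~\ref{prop:shift}, $\Y\in\F_k\subseteq\F_{k'+1}$. We have $Y_q=X_q$ and $|Y_p|=k+1>|Y_q|$, and $X_p$ is a proper subset of $Y_p$. Lemma~\ref{lem:larger}, applied to $q$ in round $k'$, gives both inequalities.
\end{proof}

Give every liked pool good $g$ to $p_g$, all at once. Suppose that an agent $p$ receives a nonempty set $D$ of pool goods, and let $q\ne p$. By $(\dagger)$, $q$ likes at most one good of $D$, and no good of $D$ is large for her. Apply Lemma~\ref{lem:sponsor} to the good of $D$ that she likes, or to any good of $D$ if she likes none. This yields
\[
\nu_q(X_p\cup D)\le|X_q|\qquad\text{and}\qquad\ell_q(X_p\cup D)\le\ell_q(X_q).
\]
By~\eqref{eq:utility}, $q$ does not envy $p$. All other bundles are unchanged and nobody's utility has decreased, so the partial allocation is still EFX.

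Only goods that nobody likes remain. As long as the envy graph contains a cycle, let each agent on the cycle take the bundle that she envies. This preserves EFX, because the collection of bundles is unchanged and no utility decreases. Each such rotation reduces the number of envy edges~\cite{LMMS04}. At the end, some agent is not envied, and we give her the remaining goods. She is still not envied, so the complete allocation is EFX.

\subsubsection{Running Time}
The score takes at most $(n+1)^4(m+1)$ values in each round. It therefore suffices to compute the numbers $\lambda_i$, find a member of $\F_k$, and find a violation of stability, all in polynomial time.

Members of $\G_k$ correspond to integral flows in the following network. The source sends at least $k$ units to each active agent $i$. Agent $i$ has an arc to each of her small goods, and a path through an auxiliary node to each of her large goods. Each good not held by a retired agent sends at most one unit to the sink. The flow into the auxiliary node passes through $m$ parallel unit arcs, of which the $q$-th has profit
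\[
\sum_{t=q}^{k-1}(m+1)^{k-1-t}.
\]
These profits are nonincreasing in $q$, and each $\Phi_t$ is at most $m$. Hence the integral flows of maximum profit describe exactly the members of $\F_k$. The profits have polynomial bit length, so such a flow can be found in polynomial time.

By adding bounds to arcs, we can prescribe $|Y_j|$ and $\ell_j(Y_j)$ for an agent $j$, and require given goods to lie in $Y_j$ or in the pool. Comparing optimal profits then tells us whether $\F_k$ has a member with these data. This computes the numbers $\lambda_i$.

The same method applies to the family $\F_{k+1}$ determined by the current allocation. The bundles of retiring agents are the same throughout $\F_{k+1}$. Consequently, each violation of (S1)--(S5) is certified by the numbers $|Y_j|$ and $\ell_j(Y_j)$ for at most one further agent $j$, together with the locations, in $Y_j$ or in the pool, of at most two goods. There are polynomially many such certificates, and we test each by a flow computation. This completes the proof of Theorem~\ref{thm:main}. \qed

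\section{On Weakly EFX Allocations with Arbitrary Ratios}
\label{sec:weak}
If envy need only disappear after the removal of a positively valued good, no bound on the ratios is required. The algorithm below is the Match\&Modify\&Freeze method of Jin and Tao~\cite{JT25}, which extends that of~\cite{ABFHV21}. We let an agent pass when she likes no remaining good, and we fix the order in which small goods are picked.

\begin{theorem}
\label{thm:weak}
Suppose that each agent $i$ has an additive utility with values in $\{0,b_i,a_i\}$, where $0<b_i<a_i$. Then a complete weakly EFX allocation exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
While somebody likes a pool good, perform a round consisting of three steps.
\begin{enumerate}
\item Match unfrozen agents to pool goods that are large for them, maximizing the sum of the ratios of the matched agents. Allocate the matched goods.
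\item A matched agent $j$ becomes a \emph{winner} if an alternating path leads to her from an unmatched unfrozen agent. Freeze her for the next $s_j$ rounds, where $s_j$ is the maximum of $\lfloor r_i\rfloor-1$ over the starting points $i$ of such paths.
\item Each unmatched unfrozen agent takes a small good if one is available. Agents who have never been winners pick first.
\end{enumerate}
At the end, allocate the goods that nobody likes arbitrarily. Rounds in which no good is allocated can be skipped, so the running time is polynomial.

The choice of the matching has two consequences. First, $s_j\le r_j-1$ for every winner $j$. Second, after Step 1, no pool good is large for a new winner or for an unmatched unfrozen agent. In particular, these agents are never matched again.

Fix $i\ne j$, and let $\Delta=u_i(X_j)-u_i(X_i)$, evaluated at the ends of rounds. It suffices to show that finally $\Delta\le1$, or else to verify the weak EFX condition directly. If $i$ is matched in every round, then $\Delta\le0$. Otherwise, let $\sigma$ be the first round in which she is unmatched or becomes a winner. Before round $\sigma$, she receives a large good in every round, so $\Delta\le0$ at that point.

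After Step 1 of round $\sigma$, every pool good is worth at most $1$ to $i$. In later rounds, $\Delta$ does not increase whenever she takes a small good. In the first later round in which she is unfrozen and finds no small good, $\Delta$ increases by at most $1$, and it does not increase if $j$ picks after her. From then on, $\Delta$ is constant.

\emph{Case 1: $i$ becomes a winner in round $\sigma$.} If $j$ receives a good that is large for $i$ in this round, then $j$ is a winner with $s_j\ge s_i$. Otherwise, the goods that $j$ receives in rounds $\sigma,\dots,\sigma+s_i$ are worth at most $1+s_i\le r_i$ to $i$. Either way, $\Delta\le0$ as long as $i$ is frozen, so finally $\Delta\le1$.

\emph{Case 2: $i$ is unmatched in round $\sigma$, and $j$ receives no good that is large for $i$ in this round.} The preceding observations apply to round $\sigma$ as well, so finally $\Delta\le1$.

\emph{Case 3: $i$ is unmatched in round $\sigma$, and $j$ receives a good that is large for $i$ in this round.} Then $j$ is a winner with $s_j\ge\lfloor r_i\rfloor-1$. Suppose that $i$ takes a small good in each of the rounds $\sigma,\dots,\sigma+\lfloor r_i\rfloor-1$. Then $\Delta\le r_i-\lfloor r_i\rfloor<1$ after these rounds. Afterwards $j$ picks only after $i$, so $\Delta$ does not increase.

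Otherwise, the goods that $i$ likes run out before $j$ receives another good. Then $i$ likes at most $\sigma$ goods of $X_j$. Removing any one of them leaves a value of at most $(\sigma-1)r_i\le u_i(X_i)$.
\end{proof}

\section{Discussions and Future Work}
We have shown that EFX allocations exist for values $\{0,b_i,a_i\}$ with $a_i\le2b_i$, and that weakly EFX allocations exist for all ratios. We have not resolved the tri-valued case in full. Our results do not cover the strong form of EFX when $a_i>2b_i$, or three positive values.

Apart from its last line, Algorithm~\ref{alg:main} never looks at the ratios. If every good is liked by somebody, that line can be omitted. The output is then EFX simultaneously for all ratios in $(1,2]$, so the agents need only report which goods are large, small and worthless.

The threshold two is the limit of any such guarantee. Consider two identical agents with the following values.
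\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
good & 1 & 2 & 3 & 4\\ \hline
either agent & $r$ & 1 & 1 & 1\\ \hline
\end{tabular}
\end{center}
For $1<r<2$, every EFX allocation gives each agent two goods. For $r>2$, no such allocation is EFX. An algorithm for larger ratios must therefore use their numerical values, as the freezing rule of Sect.~\ref{sec:weak} does. It is a natural next question whether that rule can be combined with the choice of poor agents in Sect.~\ref{sec:main} to obtain EFX for all values $\{0,b_i,a_i\}$.

\end{document}
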